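# Vicarious Feature Maps and the Cost of Recovering the Bayes Posterior, with an Application to HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feature map is called vicarious when it preserves the coefficients $(\lambda,m)$ of the Bayes generalization error. Such maps were proposed in order to move learning to a space where the likelihood is cheap. However, the definition compares errors measured in two different spaces, and does not say what is learned about the original one. The present paper answers this question for analytic models, regular or singular, that have a compact parameter set, contain the true distribution, and satisfy moment conditions. We draw parameters from the feature posterior and resample them with the original likelihood. The number of draws needed to recover the original posterior has the exact order $n^{\lambda-\lambda_\Phi}(\ln n)^{m_\Phi-m}$, and no rule for selecting a draw improves this order. Thus a map is vicarious if and only if boundedly many draws suffice for each fixed accuracy. The correction can be omitted if and only if a third coefficient is also preserved. For stationary hidden Markov models with $k$ states, a finite alphabet, and probabilities bounded away from zero, we prove that the counts of words of length $L\ge 2k-1$, with those of the initial words, are sufficient up to an error exponentially small in $L$. This bound is uniform in the amount of data and in the true parameter, including parameters with redundant states.

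**Keywords:** Bayes Learning, Feature Selection, Singular Models, Sufficiency

## 1 Introduction

Mixture models, hidden Markov models (HMMs) and other models with latent variables are singular: their Fisher information degenerates, and their posteriors need not be asymptotically normal. Watanabe's algebraic geometrical method describes their Bayes generalization error by a number $\lambda$ and a multiplicity $m$ [13, 14]. Computing the posterior remains expensive, because each step of a standard sampler evaluates the likelihood of all the data.

Yamazaki [15] proposed learning in a simpler feature space, and called the feature map *vicarious* when the asymptotic error is unchanged. He gave a sufficient condition for this property and a necessary sequence length for HMMs. His aim was a model to be used in the original space, and his premise was that an unchanged error indicates an unchanged learning process.

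This premise needs a theorem. The two errors belong to different prediction problems, and Section 3.4 gives a vicarious map whose posterior is inconsistent in the original space. The present paper determines what equality of the errors does guarantee. Under the assumptions of Section 2, we prove the following.

- The gap between the coefficients gives the exact order of the number of draws needed to turn the feature posterior into the original one by resampling. The vicarious maps are precisely those for which this number is bounded.
- The two posteriors merge without correction precisely when one more coefficient agrees. This extends to singular models the classical criterion that no Fisher information be lost.

We then treat stationary HMMs with probabilities bounded away from zero. The data may be many short sequences or a single long one. Windows of length $2k-1$ already give a correction of bounded cost, and windows of length $O(\ln(1/\varepsilon))$ form an $\varepsilon$-sufficient statistic for the whole model, whatever the amount of data.

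Several ingredients come from earlier work. Resampling is due to Rubin [11], and cheap approximate likelihoods are also used in delayed acceptance [3]. Chatterjee and Diaconis [2] relate the cost of importance sampling to the density ratio, and we use their truncation argument. Our likelihood bounds combine Watanabe's standard form [14] with the normalized scores of [4, 9]. For HMMs, the asymptotic normality results for block likelihoods [12] and the full likelihood [1] describe estimation at regular parameters, while [5] gives posterior concentration with redundant states. To our knowledge, neither the characterization of vicarious maps nor the uniform sufficiency of short windows has been obtained before.

Section 2 states the assumptions and the results that we quote. Section 3 gives the general theorems, and Section 4 treats HMMs. Discussions and the conclusion follow in Sections 5 and 6. The longer proofs are in the Appendix.

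## 2 The Bayes Learning and Its Coefficients

Let $X^n=\{X_1,\dots,X_n\}$ be independent data from $q(x)$. For a model $p(x|w)$ and a prior $\varphi$, the likelihood, posterior and predictive distribution are

$$L(w,X^n)=\prod_{i=1}^n p(X_i|w),\quad \Pi(dw)=\frac{L(w,X^n)\varphi(dw)}{Z},\quad p(x|X^n)=\int p(x|w)\Pi(dw). \tag{1}$$

We write $\mathrm{KL}$ for the Kullback divergence, $\|P-Q\|=\sup_E|P(E)-Q(E)|$ for the total variation distance, and $\|\cdot\|_2,\|\cdot\|_4$ for the norms of $L^2(q),L^4(q)$. Put

$$r_w(x)=\frac{p(x|w)}{q(x)},\qquad H(w)=\mathrm{KL}(q\|p(\cdot|w)),\qquad K(w)=\tfrac12\|r_w-1\|_2^2. \tag{2}$$

The letters $c,C$ denote positive constants that may change between lines, and $O_p(1)$ denotes a tight family of random variables. Sections 2 and 3 assume the following.

**(A1)** The parameter set $W$ is compact and is the closure of its interior. It is defined by finitely many analytic inequalities in a connected open set $W'$. The prior density is the product of a nonnegative analytic function and a positive smooth function.

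**(A2)** The model contains $q$, and every $p(\cdot|w)$ is absolutely continuous with respect to $q$. The map $w\mapsto r_w$ extends to a nonconstant analytic map $W'\to L^4(q)$.

**(A3)** The data space is finite, or $U=\sup_{w\in W}\ln_+(1/r_w)$ belongs to $L^2(q)$.

Here an analytic map is locally a power series that converges absolutely in norm. We use the version defined by these series, which is analytic in $w$ for almost every $x$. The assumptions cover polynomial models on finite spaces with $q>0$, and Gaussian mixtures with a fixed common covariance and bounded means.

We quote two results about an analytic function $K\ge0$, not identically zero, on a connected neighborhood of $W$.

*Resolution of singularities* [7, 14]. There is a proper analytic map $g$ from a manifold onto a neighborhood of $W$ such that every point is the center of local coordinates $u$ in which

$$K(g(u))=u^{2\beta}b(u), \tag{3}$$

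where $\beta$ is a multi-index and $b>0$ is analytic.

*The volume law* [14, Chapters 4 and 7]. Under (A1), if $K$ has a zero in $W$, then

$$\varphi(K\le t)\sim\alpha\, t^{\lambda}(\ln(1/t))^{m-1}\qquad(t\to0). \tag{4}$$

Here $\alpha>0$, $-\lambda<0$ is the largest pole of $\int K^z d\varphi$, and $m$ is its order.

Lemma 3 in the Appendix shows that $H\ge cK$, and that $H/K\to1$ as $K\to0$. Hence $H$ and $K$ in Eq. (2) have the same coefficients $(\lambda,m,\alpha)$. The first two are those of the asymptotic error $\lambda/n-(m-1)/(n\ln n)$ used in [15].

## 3 Recovering the Posterior from a Feature Space

### 3.1 Efficiency of a Feature Map

Let $\Phi:x\mapsto y$ be any measurable map, and let $Y_i=\Phi(X_i)$. We attach $\Phi$ to the quantities of the induced model on $y$. Its density ratio is $r^\Phi_w=E[r_w|\Phi]$.

Conditional expectation is a contraction on $L^4(q)$, and $\ln_+(1/t)$ is convex. The induced model therefore satisfies (A1)–(A3), unless $r_w^\Phi\equiv1$. In that case we put $(\lambda_\Phi,m_\Phi,\alpha_\Phi)=(0,1,1)$, and our lemmas hold trivially for it. Orthogonality gives

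$$K(w)-K_\Phi(w)=\tfrac12\|r_w-r_w^\Phi\|_2^2\ge0. \tag{5}$$

**Definition 1 (Efficiency)** *Define*

$$\rho_n=\frac{\alpha_\Phi}{\alpha}\,n^{\lambda-\lambda_\Phi}(\ln n)^{m_\Phi-m},\qquad \kappa(\Phi)=\lim_{n\to\infty}\frac1{\rho_n}. \tag{6}$$

*We call $\kappa$ the efficiency of $\Phi$. Following [15], $\Phi$ is vicarious when $(\lambda_\Phi,m_\Phi)=(\lambda,m)$.*

By Eqs. (4) and (5), $\rho_n\sim\varphi(nK_\Phi\le1)/\varphi(nK\le1)\ge1$. Thus $0\le\kappa\le1$, and $\Phi$ is vicarious exactly when $\kappa>0$. If both models are identifiable and regular at an interior true parameter of positive prior density, then $\kappa=(\det I_\Phi/\det I)^{1/2}$, where $I$ and $I_\Phi$ are the Fisher information matrices.

### 3.2 Corrected Vicarious Learning

**Definition 2 (Correction by Resampling)** *Draw $w_1,\dots,w_N$ independently from the feature posterior $\Pi_\Phi$, and compute*

$$R_j=\frac{L(w_j,X^n)}{L_\Phi(w_j,Y^n)},\qquad \omega_j=\frac{R_j}{R_1+\dots+R_N}. \tag{7}$$

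*Use equal weights if all $R_j$ vanish. Select $w_j$ with probability $\omega_j$, and let $\hat\Pi$ be the law of the selected parameter given $X^n$. Put*

$$\hat p(x)=\sum_j\omega_jp(x|w_j),\qquad \hat Z=\frac{Z_\Phi}{N}\sum_jR_j.$$

This procedure evaluates the original likelihood $N$ times. It uses neither $q$ nor a resolution map.

**Theorem 1** *Assume (A1)–(A3), and let $N=N_n$. The following limits hold in probability.*

1. *If $N_n/\rho_n\to\infty$, then $\|\hat\Pi-\Pi\|\to0$, $\hat Z/Z\to1$, and*
$$n\,\bigl\{\mathrm{KL}(q\|\hat p)-\mathrm{KL}(q\|p(\cdot|X^n))\bigr\}\to0. \tag{8}$$
2. *If $N_n/\rho_n\to0$, then $\min_j nH(w_j)\to\infty$. Moreover, for every rule that selects one of the draws, the distance between $\Pi$ and the conditional law of the selected draw tends to one.*

The proof is in the Appendix. Part 1 recovers the posterior, the marginal likelihood and the prediction error in the original space. In Part 2, the rule may use all the data and may even know $q$.

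### 3.3 A Characterization of Vicarious Maps

**Theorem 2** *Assume (A1)–(A3).*

1. *$\Phi$ is vicarious if and only if, for every $\varepsilon>0$, some fixed $N$ gives $\limsup_n E\|\hat\Pi-\Pi\|\le\varepsilon$.*
2. *$\Phi$ is not vicarious if and only if $E\|\Pi_\Phi-\Pi\|\to1$.*
3. *$\kappa(\Phi)=1$ if and only if $E\|\Pi_\Phi-\Pi\|\to0$.*

Thus one number separates three cases. The posteriors become disjoint when $\kappa=0$, a correction of bounded cost is needed when $0<\kappa<1$, and none is needed when $\kappa=1$.

Sufficiently fine features always avoid the first case.

**Corollary 1** *Assume (A1)–(A3). If the $\sigma$-fields of $\Phi_1,\Phi_2,\dots$ increase and generate that of the data space, then $\kappa(\Phi_L)\to1$.*

Both proofs are in the Appendix. On a Euclidean data space, the $\Phi_L$ can be nested finite partitions. The feature likelihood then depends only on a histogram, and the original data are read a bounded number of times for each fixed accuracy.

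### 3.4 Two Examples

Let $x=(x_1,x_2)\in\{-1,1\}^2$ have independent coordinates with means $\mu_1(w),\mu_2(w)$. Let $q$ and the prior be uniform, and let $\Phi(x)=x_1$. Then $2K=\mu_1^2+\mu_2^2+\mu_1^2\mu_2^2$ and $2K_\Phi=\mu_1^2$.

First take $\mu_1=w(w-1/2)$ and $\mu_2=w$ on $[-1/4,3/4]$. Both pairs of coefficients are $(1/2,1)$, so $\Phi$ is vicarious, with $\kappa=1/(2\sqrt5)$. The feature posterior is symmetric about $1/4$. It therefore predicts the mean $1/4$ for $x_2$ at every sample size, although the true mean is zero. The correction is indispensable here.

Next take $\mu_1=ab$ and $\mu_2=a$ on $[-1/2,1/2]^2$. Then $\lambda=\lambda_\Phi=1/2$, but $m=1$ and $m_\Phi=2$. The errors share their leading term, yet the posteriors become disjoint and $\rho_n$ has order $\ln n$. The multiplicity cannot be dropped from the definition.

## 4 An Application to HMMs

Section 3 applies directly to the truncation of sequences studied in [15], when the original length is fixed and $q>0$. For long sequences, truncation discards most of the data. We instead keep the counts of all short windows, and obtain bounds that are independent of the original length.

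### 4.1 Model Setting

Consider $k\ge2$ hidden states and $M\ge2$ output symbols. Fix $0<\eta<1/\max(k,M)$. Let $W$ consist of all transition and output matrices whose entries are at least $\eta$. The chain starts from its stationary distribution $\pi(w)$. With transition matrix $A$, and diagonal matrices $B_a$ containing the probabilities of the output $a$,

$$p_w(x_1\cdots x_j)=\pi(w)B_{x_1}A\cdots B_{x_j}A\mathbf 1. \tag{9}$$

The data are $n\ge1$ independent sequences of length $L_0$ from some $w^*\in W$. Their total size is $s=nL_0$. We impose no rank or identifiability condition, so the true process may need fewer than $k$ states.

### 4.2 The Window Likelihood

For $L\le L_0$, let $\Psi_L$ record the counts of all words of length $L$ in the data, and the counts of the initial words of length $L-1$. Define the window likelihood by

$$\prod_{\text{sequences}}\ \prod_{t=1}^{L_0}p_w(x_t\mid x_{\max(1,t-L+1)},\dots,x_{t-1}). \tag{10}$$

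It depends on the data only through $\Psi_L$. Once the counts are collected, its logarithm takes $O(k^2M^L)$ operations to evaluate, regardless of $s$.

Let $\Pi_L$ be the distribution obtained by using Eq. (10) as the likelihood in Eq. (1). Let $\ell_L(w)$ be the logarithm of Eq. (10) minus its value at $w^*$. The original quantities are $\ell=\ell_{L_0}$ and $\Pi=\Pi_{L_0}$. Put

$$\Delta(w,w^*)^2=\sum_{|x|=2k-1}(p_w(x)-p_{w^*}(x))^2,\qquad T(w)=s\,\Delta(w,w^*)^2. \tag{11}$$

**Lemma 1** *There are $c,C>0$ and $\gamma\in(0,1)$, depending only on $(k,M,\eta)$, with the following property. For all $w^*\in W$, $n\ge1$ and $L_0\ge L\ge2k-1$, there is a random variable $S\ge0$ with $ES^2\le C$ such that, for all $w\in W$,*

$$-CT-S\sqrt T\le \ell(w),\ \ell_L(w)\le-cT+S\sqrt T, \tag{12}$$

$$|\ell(w)-\ell_L(w)|\le\gamma^L(CT+S\sqrt T). \tag{13}$$

The proof is in the Appendix. The usual forgetting estimate gives only $|\ell-\ell_L|\le Cs\gamma^L$. Eq. (13) removes the factor $s$ where the posterior lies, even when the true parameters form a singular set.

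### 4.3 Sufficient Length for Recovering the Posterior

**Theorem 3** *Consider the HMMs of Section 4.1. The following hold for all $n\ge1$ and $L_0\ge L\ge2k-1$, with $C$ and $\gamma<1$ depending only on $(k,M,\eta)$.*

1. *For every probability measure $\varphi$ on $W$,*
$$\int E_{w^*}\|\Pi_L-\Pi\|\,\varphi(dw^*)\le C\gamma^L.$$
2. *If $\varphi$ has a smooth positive density on $W$, then for every $w^*$,*
$$E_{w^*}\|\Pi_L-\Pi\|\le\gamma^L\min\{C_{\varphi,w^*},\ C_\varphi\ln s\},$$
*where the constants do not depend on $n,L_0,L$.*
3. *For such a prior, every $w^*$ and every $\varepsilon>0$, there is an $N$ independent of $n,L_0,L$ such that resampling $N$ draws from $\Pi_L$ gives $E_{w^*}\|\hat\Pi-\Pi\|\le\varepsilon$.*

**Proof:** For $0\le\theta\le1$, let $\Pi^\theta\propto\exp\{\theta\ell+(1-\theta)\ell_L\}\varphi$. The derivative of $\Pi^\theta(E)$ is the covariance of $1_E$ and $\ell-\ell_L$. Hence Eq. (13) gives

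$$\|\Pi_L-\Pi\|\le\int_0^1\!\!\int|\ell-\ell_L|\,d\Pi^\theta d\theta\le C\gamma^L\Bigl(S^2+\sup_\theta\int T\,d\Pi^\theta\Bigr).$$

Fix $c$ as in Eq. (12), and define

$$\Gamma(w^*)=\frac{\int e^{-cT/4}d\varphi}{\varphi(T\le1)}.$$

The exponent defining $\Pi^\theta$ also satisfies Eq. (12). By Jensen's inequality and $S\sqrt T\le cT/2+S^2/(2c)$,

$$\frac c4\int T\,d\Pi^\theta\le\ln\int e^{cT/4}d\Pi^\theta\le\frac{S^2}{2c}+C+S+\ln\Gamma(w^*).$$

Therefore

$$E_{w^*}\|\Pi_L-\Pi\|\le C\gamma^L(1+\ln_+\Gamma(w^*)). \tag{14}$$

For Part 1, map $w$ to the vector $z(w)=\sqrt s\,(p_w(x))_{|x|=2k-1}$, so that $T=|z(w)-z(w^*)|^2$. Divide this Euclidean space into congruent cubes $Q$ of diameter one. If $z(w^*)\in Q$, the denominator of $\Gamma(w^*)$ is at least $\varphi(z^{-1}Q)$. Integrating first over $w^*$ gives

$$\int\Gamma\,d\varphi\le\sup_w\sum_Q e^{-c\,\mathrm{dist}(z(w),Q)^2/4}\le C.$$

Part 1 follows from $\ln_+\Gamma\le\Gamma$.

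For Part 2, apply the volume law to $\Delta(\cdot,w^*)^2$. The sum over shells in the proof of Lemma 4 bounds $\Gamma(w^*)$ independently of $s$. Also, $\Delta(w,w^*)\le C|w-w^*|$ and $W$ is a convex polytope. Thus $\varphi(T\le1)\ge c_\varphi s^{-(\dim w)/2}$, which gives $\ln_+\Gamma\le C_\varphi\ln s$.

For Part 3, Eq. (12) verifies the hypothesis of Lemma 4 for both likelihoods, with $nK$ replaced by $T$, uniformly in $n,L_0,L$. Hence $d\Pi/d\Pi_L=O_p(1)$ uniformly on $\{T\le R\}$, and $\Pi(T>R)\le O_p(1)\epsilon(R)$. Apply Eq. (20) with $f=1$ and Eq. (21), choosing first $R$ and then $N$ large. **(End of Proof)**

Since Part 1 holds for every prior with one constant, it yields approximate sufficiency in the sense of Le Cam [8].

**Theorem 4** *For the HMMs of Section 4.1 and all $n\ge1$, $L_0\ge L\ge2k-1$, there is a Markov kernel $Q$, independent of $w$, that generates a complete data set from $\Psi_L$ and satisfies*

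$$\sup_{w\in W}\|P_w-Q\Psi_LP_w\|\le C\gamma^L. \tag{15}$$

*Here $P_w$ is the law of the data, $\Psi_LP_w$ is the law of the counts, and $C$ and $\gamma<1$ depend only on $(k,M,\eta)$.*

**Proof:** Fix a prior. Let $Q$ be the conditional law of the data given $\Psi_L$ under $\int P_w\,d\varphi$. Comparing the two joint laws of the parameter and the data gives

$$\int\|P_w-Q\Psi_LP_w\|\,d\varphi=E\bigl\|\Pi-E[\Pi|\Psi_L]\bigr\|\le2E\|\Pi-\Pi_L\|,$$

where the expectations are under the same mixture. The inequality holds because $\Pi_L$ is a function of $\Psi_L$. By Theorem 3, the right side is at most $C\gamma^L$.

For general $(Q,\varphi)$, the left side is continuous, convex in $Q$, and linear in $\varphi$. Both variables range over compact convex sets, with the weak topology on priors. The minimax theorem gives one $Q$ that works for all priors, and in particular for all point masses. **(End of Proof)**

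## 5 Discussions

Theorems 1 and 2 give the definition of [15] an operational meaning. Equal errors do not imply that the features identify the true distribution. They imply that the feature posterior keeps a nonvanishing share of its mass where the original posterior lies. A few evaluations of the original likelihood then locate this share. The estimate $\hat Z$ also allows candidates that contain the truth to be compared by their original marginal likelihoods.

For HMMs, Theorem 4 says that any procedure with loss in $[0,1]$ can be run from the window counts, at an additional risk of at most $C\gamma^L$. For fixed $(k,M,\eta)$, accuracy $\varepsilon$ thus needs one pass over the data and a number of counters polynomial in $1/\varepsilon$.

The results have several limits. We count evaluations of the original likelihood, and do not bound the work of sampling from the feature posterior. The constants may grow rapidly with the model size. The lower bound in Theorem 1 concerns selection among independent draws, and does not cover algorithms that move them. Eq. (8) holds in probability, and we do not claim it in expectation. Misspecified models and HMMs with $\eta=0$ are not treated.

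## 6 Conclusion

Under (A1)–(A3), we determined the order of the cost of recovering the Bayes posterior by resampling from a feature space. The cost is bounded exactly for vicarious maps, and the correction is unnecessary exactly when the efficiency is one. For stationary HMMs with probabilities bounded away from zero, short windows are approximately sufficient, uniformly over regular and singular parameters and over the amount of data.

## Appendix

### Lemmas on Analytic Models

**Lemma 2** *Let $F:W'\to L^4(q)$ be analytic with mean zero. There are functions $a_\nu$ of mean zero with $\sum_\nu\|a_\nu\|_4<\infty$ such that, for each $w\in W$,*

$$F(w)=\|F(w)\|_2\sum_\nu t_\nu a_\nu\quad\text{for some } |t_\nu|\le1.$$

*Consequently, there are $V\in L^4(q)$ and $S_n=O_p(1)$ such that, for all $w\in W$,*

$$|F(w)|\le\|F(w)\|_2V,\qquad \Bigl|\sum_iF(w)(X_i)\Bigr|\le\sqrt n\,\|F(w)\|_2S_n. \tag{16}$$

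**Proof:** We may assume $F\not\equiv0$. Apply Eq. (3) to $\|F\|_2^2$. For every $\psi\in L^2(q)$, the analytic function $\langle F(g(u)),\psi\rangle$ is $O(|u^\beta|)$. Its Taylor series therefore contains only multiples of $u^\beta$. Hence $F(g(u))=u^\beta\sum_\nu F_\nu u^\nu$, with $\sum_\nu\|F_\nu\|_4\delta^{|\nu|}<\infty$ for small $\delta$.

On the cube $|u_i|<\delta$, the functions $a_\nu=\delta^{|\nu|}F_\nu\sup b^{-1/2}$ give the representation. Finitely many such cubes cover $g^{-1}(W)$, and we join their lists. For Eq. (16), take $V=\sum_\nu|a_\nu|$ and $S_n=\sum_\nu|n^{-1/2}\sum_ia_\nu(X_i)|$. Then $ES_n\le\sum_\nu\|a_\nu\|_2$. **(End of Proof)**

Write $\sigma_w=\|r_w-1\|_2$, $\ell(w)=\sum_i\ln r_w(X_i)$ and $\mathcal B_R=\{nK\le R\}$.

**Lemma 3** *Assume (A1)–(A3). Then $H\ge cK$. Uniformly over probability measures $\mu$ on $W$, as $\tau=\int\sigma_wd\mu\to0$,*

$$\mathrm{KL}\Bigl(q\Big\|\int p(\cdot|w)d\mu\Bigr)=\tfrac12\Bigl\|\int(r_w-1)d\mu\Bigr\|_2^2+o(\tau^2). \tag{17}$$

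*For each fixed $R$,*

$$\sup_W(\ell+cnK)=O_p(1),\qquad\sup_{\mathcal B_R}|\ell|=O_p(1), \tag{18}$$

$$\sup_{\mathcal B_R}\Bigl|\ell(w)-\sum_i(r_w(X_i)-1)+nK(w)\Bigr|=o_p(1). \tag{19}$$

**Proof:** By Lemma 2, $r_w-1=\sigma_wa$, where $a$ belongs to

$$\mathcal A=\Bigl\{a=\sum_\nu t_\nu a_\nu:\ |t_\nu|\le1,\ \|a\|_2=1\Bigr\}.$$

This class is continuously indexed by a compact metric space and has envelope $V$. The uniform law of large numbers thus holds for $a^2$ and for $\min(a^2,\sigma_0^{-2})$, where $\sigma_0=\max_W\sigma_w$. By compactness, $E\min(a^2,\sigma_0^{-2})\ge c$ on $\mathcal A$.

The inequality $t-\ln(1+t)\ge\frac14\min(t^2,1)$ gives

$$\ln r_w\le\sigma_wa-\tfrac14\sigma_w^2\min(a^2,\sigma_0^{-2}).$$

Taking expectations gives $H\ge cK$. Summing over the data gives $\ell\le\sqrt n\sigma_wS_n-cn\sigma_w^2$ for all $w$, with probability tending to one. This proves the first bound in Eq. (18).

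On $\mathcal B_R$, we have $\max_i|r_w(X_i)-1|\le\sqrt{2R/n}\max_iV(X_i)=o_p(1)$. Taylor's formula and the uniform law for $a^2$ give Eq. (19). With Eq. (16), this gives the second bound in Eq. (18).

Finally, for $t>-1$,

$$|t-\ln(1+t)-t^2/2|\le Ct^2\min(|t|,1)\Bigl(1+\ln_+\frac1{1+t}\Bigr).$$

Put $t=\int(r_w-1)d\mu$, so that $|t|\le\tau V$. The error in Eq. (17) is at most $C\tau^2E[V^2\min(\tau V,1)(1+U)]$, which is $o(\tau^2)$ by dominated convergence. On a finite space, $V$ is bounded and the logarithmic factor is bounded for small $\tau$, so $U$ is not needed. **(End of Proof)**

**Lemma 4** *Let $K$ satisfy Eq. (4), let a random function $\ell$ satisfy Eq. (18), and let $\Pi\propto e^\ell\varphi$. Put $v_n=\varphi(\mathcal B_1)$. Then, for each fixed $R$,*

$$\sup_W\frac{d\Pi}{d\varphi}\le\frac{O_p(1)}{v_n},\qquad\inf_{\mathcal B_R}\frac{d\Pi}{d\varphi}\ge\frac1{O_p(1)v_n},\qquad\int_{\mathcal B_R^c}(1+nK)d\Pi\le O_p(1)\epsilon(R).$$

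*In the last bound, the random factor does not depend on $R$, and $\epsilon(R)\to0$ as $R\to\infty$.*

**Proof:** Eq. (4) gives $\varphi(\mathcal B_j)\le Cj^\lambda v_n$ for all $j,n\ge1$. Summing over the shells $\mathcal B_{j+1}\setminus\mathcal B_j$, we obtain

$$\int_{\mathcal B_R^c}(1+nK)e^{-cnK}d\varphi\le Cv_n\sum_{j\ge\lfloor R\rfloor}(j+2)^{\lambda+1}e^{-cj}.$$

Likewise $\int e^{-cnK}d\varphi\le Cv_n$. By Eq. (18), the normalizer $\int e^\ell d\varphi$ lies between $v_n/O_p(1)$ and $O_p(1)v_n$. The three bounds follow by applying Eq. (18) to the numerator. **(End of Proof)**

### Proof of Theorem 1

Since $r_w=0$ almost surely on $\{r_w^\Phi=0\}$, the density $D=d\Pi/d\Pi_\Phi$ exists almost surely, and $D(w_j)=R_jZ_\Phi/Z$. Eq. (5) gives $\mathcal B_R\subset\{nK_\Phi\le R\}$. Applying Lemma 4 to both models, we obtain

$$\sup_{\mathcal B_R}D=O_p(\rho_n),\qquad\Pi_\Phi(\mathcal B_R)=O_p(1/\rho_n).$$

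Let $E'$ denote the expectation over the draws. Let $f$ take values in a Hilbert space with norm $|\cdot|$. Bounding the variance on $\mathcal B_R$ and the first moment outside it gives

$$E'\Bigl|\frac1N\sum_jD(w_j)f(w_j)-\int f\,d\Pi\Bigr|\le\Bigl(\frac{\sup_{\mathcal B_R}D|f|^2}{N}\Bigr)^{1/2}+2\int_{\mathcal B_R^c}|f|\,d\Pi. \tag{20}$$

Put $\bar D=N^{-1}\sum_jD(w_j)=\hat Z/Z$. For every measurable set $E$, we have $\hat\Pi(E)-\Pi(E)=E'[(1-\bar D)\sum_j\omega_j1_E(w_j)]$. Hence

$$\|\hat\Pi-\Pi\|\le E'|\bar D-1|. \tag{21}$$

Suppose $N/\rho_n\to\infty$ and $|f|\le1+nK$. Letting first $n$ and then $R$ tend to infinity shows that the left side of Eq. (20) tends to zero in probability. The choice $f=1$ proves the first two assertions of Part 1.

The choices $f=\sqrt n\sigma_w$ and $f=\sqrt n(r_w-1)\in L^2(q)$ give

$$\int\sigma_wd\Pi+\sum_j\omega_j\sigma_{w_j}=O_p(n^{-1/2}),\qquad\Bigl\|\sum_j\omega_jr_{w_j}-\int r_wd\Pi\Bigr\|_2=o_p(n^{-1/2}).$$

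Applying Eq. (17) to both mixtures proves Eq. (8).

Suppose $N/\rho_n\to0$. For each $R$, the conditional probability that some draw lies in $\mathcal B_R$ is at most $N\Pi_\Phi(\mathcal B_R)=o_p(1)$. Since $H\ge cK$, we get $\min_jnH(w_j)\to\infty$. The law of any selected draw gives $\mathcal B_R$ mass $o_p(1)$, whereas $\Pi(\mathcal B_R)\ge1-O_p(1)\epsilon(R)$. This proves Part 2. **(End of Proof)**

### Proof of Theorem 2

If $\kappa=0$, then $\rho_n\to\infty$. By Theorem 1, every fixed $N$ fails, and the case $N=1$ gives $E\|\Pi_\Phi-\Pi\|\to1$.

If $\kappa>0$, Eqs. (20) and (21) bound $\|\hat\Pi-\Pi\|$ by $O_p(1)N^{-1/2}+O_p(1)\epsilon(R)$, where the random factors do not depend on $N$. Choose first $R$ and then $N$ large. Moreover, both posterior densities are at least $1/(O_p(1)v_n)$ on $\mathcal B_1$, so $\limsup_nE\|\Pi_\Phi-\Pi\|<1$. This proves Parts 1 and 2.

For Part 3, put $\Lambda=\ell-\ell_\Phi$ and $e_w=r_w-r_w^\Phi$. By Eq. (19), uniformly on each $\mathcal B_R$,

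$$\Lambda(w)=\sum_ie_w(X_i)-n(K-K_\Phi)(w)+o_p(1). \tag{22}$$

*The case $\kappa=1$.* Fix an integer $R$ and a number $\delta>0$ with $1/\delta$ an integer. Let

$$\mathcal G=\{nK_\Phi\le R,\ n(K-K_\Phi)\le\delta\}.$$

Every point of $\{nK_\Phi\le R\}\setminus\mathcal G$ satisfies $nK_\Phi\le t<nK$ for some $t\in\{\delta,2\delta,\dots,R\}$. For each such $t$, the sets $\{nK\le t\}\subset\{nK_\Phi\le t\}$ both have prior mass $(t^\lambda+o(1))v_n$. Their difference has mass $o(v_n)$. By Lemma 4, both posteriors give $\mathcal G$ mass at least $1-O_p(1)\epsilon(R)-o_p(1)$.

Apply Eq. (16) to $e_w$. With Eqs. (5) and (22), it gives

$$\sup_{\mathcal G}|\Lambda|\le\sqrt{2\delta}\,S_n+\delta+o_p(1).$$

Since $D$ is a constant multiple of $e^\Lambda$, the posteriors conditioned on $\mathcal G$ are within distance $\exp(2\sup_{\mathcal G}|\Lambda|)-1$. Letting $n\to\infty$, $\delta\to0$ and $R\to\infty$ proves $E\|\Pi_\Phi-\Pi\|\to0$.

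*The case $0<\kappa<1$.* Suppose that $E\|\Pi_\Phi-\Pi\|\to0$. Choose $\delta\in(0,1/2)$ with $(1-2\delta)^\lambda>\kappa$. By Eq. (4), for large $n$, both sets

$$\{nK_\Phi\le1-2\delta,\ nK>1\}\quad\text{and}\quad\{nK\le\delta\}$$

have prior mass at least $cv_n$. Independently of the data, draw $w$ and $w'$ from the prior conditioned on the first and the second set, respectively.

On both sets, $d\Pi_\Phi/d\varphi\ge1/(O_p(1)v_n)$. Since $\int|D-1|d\Pi_\Phi=o_p(1)$, both $D(w)$ and $D(w')$ tend to one in probability. Thus $\Lambda(w)-\Lambda(w')=o_p(1)$.

By Eq. (18), $\Lambda(w')=O_p(1)$ and $\Lambda(w)\le O_p(1)-cnK(w)$. Hence $nK(w)$ is tight. Choose $R$ so that $nK(w)\le R$ with probability at least $1/2$ for large $n$. Condition on this event, which does not involve the data. Eq. (22) then shows that

$$\sum_i(e_w-e_{w'})(X_i)-n(K-K_\Phi)(w)+n(K-K_\Phi)(w')$$

tends to zero in probability. Its second moment is bounded, so its mean tends to zero. But the mean is at most $-2\delta+\delta<0$, a contradiction. **(End of Proof)**

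### Proof of Corollary 1

Apply Lemma 2 to $r_w-1$, and put $\epsilon_L=\sum_\nu\|a_\nu-E[a_\nu|\Phi_L]\|_2$. Martingale convergence and dominated convergence give $\epsilon_L\to0$. By Eq. (5), $K_{\Phi_L}\ge(1-\epsilon_L^2)K$. For $\epsilon_L<1$, Eq. (4) then gives $\kappa(\Phi_L)\ge(1-\epsilon_L^2)^\lambda$. **(End of Proof)**

### Proof of Lemma 1

All constants in this proof depend only on $(k,M,\eta)$. Define

$$G_j(w)=\ln p_w(x_0|x_{-j},\dots,x_{-1}),\qquad f_j=G_j(w)-G_j(w^*),\qquad h_j=f_j-f_{j-1},$$

with $G_{-1}=f_{-1}=0$. Then $\ell_L=\sum_{j<L}U_j$, where $U_j$ is the sum of $h_j$ over all windows of length $j+1$ in the data.

*Step 1: Forgetting for complex parameters.* Following the method of Han and Marcus [6], we show that all $G_j$ are holomorphic on one complex neighborhood $\Omega$ of $W$, and that

$$|G_j-G_{j-1}|\le C\gamma^j\quad\text{on }\Omega. \tag{23}$$

The filter maps $F_{w,a}(\mu)=\mu B_aA/(\mu B_a\mathbf 1)$ act on the hyperplane $\mu\mathbf 1=1$. For $w\in W$, they send the real simplex $P$ into $\{\mu:\mu_i\ge\eta\}$ and contract Hilbert's projective metric uniformly. Hence, for some $j_0$, every composition of $j_0$ maps has derivative at most $1/4$ on $P$.

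Let $P_\delta$ be the complex $\delta$-neighborhood of $P$ in the hyperplane. By compactness, for small $\delta$ and $\Omega$, these compositions have derivative at most $1/2$ on $P_\delta$. We may also assume that all compositions of at most $j_0$ maps are holomorphic there, with bounded derivatives and with values $\mu$ satisfying $\mathrm{Re}(\mu B_a\mathbf 1)\ge\eta/2$.

Shrink $\Omega$ so that the compositions of $j_0$ maps send $P$ into $P_{\delta/2}$, and so that $\pi(w)$ and $F_{w,a}(\pi(w))$ are holomorphic with values in $P_\delta$. Since $P_\delta$ is convex, these compositions are $1/2$-contractions of $P_\delta$ into itself. For $j\ge1$, the filters defining $G_j$ and $G_{j-1}$ arise by applying the same $j-1$ maps to $F_{w,x_{-j}}(\pi)$ and to $\pi$. This proves Eq. (23).

*Step 2: Division by $\Delta$.* Resolve $\Delta^2$ near $W\times W$, so that locally $\Delta^2=u^{2\beta}b(u)$. We claim that $p_w(x)-p_{w^*}(x)$ is divisible by $u^\beta$ for every word $x$. The argument adapts the classical equivalence test for probabilistic automata [10] to power series.

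Fix all coordinates except $t=u_i$, and let $\mathcal O$ be the ring of convergent real power series in $t$. Define the row vectors

$$v_x=(\pi,-\pi^*)\prod_{l=1}^{|x|}\mathrm{diag}(B_{x_l}A,\ B^*_{x_l}A^*)\in\mathcal O^{2k},$$

so that $v_x\mathbf 1=p_w(x)-p_{w^*}(x)$. Let $\mathcal M$ be the module they generate. Since $\mathcal O$ is a principal ideal domain, $\mathcal M$ is free of rank at most $2k$. Thus $\mathcal M/t\mathcal M$ is a real vector space of dimension at most $2k$, and the block matrices act on it.

In this space, the span of the $v_x$ with $|x|\le j$ grows strictly with $j$ until it is the whole space. The words of length at most $2k-1$ therefore span it. By Nakayama's lemma, they generate $\mathcal M$. For these short words, $|v_x\mathbf 1|\le C\Delta$, so $v_x\mathbf 1$ is divisible by $t^{\beta_i}$. The same then holds for all words. Since $i$ and the other coordinates were arbitrary, the claim follows.

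Each $h_j$ is a signed sum of terms $\ln(p_w(x)/p_{w^*}(x))$, so it is also divisible by $u^\beta$. By Eq. (23), it is holomorphic and bounded by $C\gamma^j$ on a polydisc of some radius $2\delta$ independent of $j$ and $x$. By Cauchy's estimate, its coefficient of $u^{\beta+\nu}$ is at most $C\gamma^j(2\delta)^{-|\nu|}$ in absolute value.

Cover $g^{-1}(W\times W)$ by finitely many of the cubes $|u_i|<\delta$. As in Lemma 2, we obtain

$$h_j=\Delta(w,w^*)\sum_\nu t_\nu a_{j,\nu},\qquad|t_\nu|\le1,\qquad\sum_\nu\|a_{j,\nu}\|_\infty\le C\gamma^j. \tag{24}$$

Here the $a_{j,\nu}$ are functions of $j+1$ symbols that do not depend on $(w,w^*)$.

*Step 3: Fluctuations and means.* The hidden chain mixes geometrically, uniformly on $W$. Thus the sum of a function $a$ over all windows of length $j+1$ has variance at most $Cs(j+1)\|a\|_\infty^2$. Sum the absolute values of these centered sums for the $a_{j,\nu}$ over $\nu$, divide by $\sqrt s$, and call the result $S_j$. After increasing $\gamma<1$, Eq. (24) gives

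$$|U_j-EU_j|\le S_j\sqrt T\ \text{ for all }w,\qquad (ES_j^2)^{1/2}\le C\gamma^j. \tag{25}$$

Put $I_j=-Ef_j$. Since $Ee^{f_j}=1$, we have $I_j=E[e^{f_j}-1-f_j]\ge0$. Eq. (24) gives $|f_j|\le C\Delta$ and $|h_j|\le C\gamma^j\Delta$. The mean value theorem for $e^t-1-t$ then yields

$$|I_j-I_{j-1}|\le C\gamma^j\Delta^2,\qquad |EU_j|\le C\gamma^jT. \tag{26}$$

Take $S=\sum_jS_j+\gamma^{-L}\sum_{j\ge L}S_j$. Then $ES^2\le C$, and Eqs. (25) and (26) prove Eq. (13) and the lower bounds in Eq. (12).

*Step 4: The upper bounds.* We show that $I_j\ge c\Delta^2$ for all $j\ge2k-2$.

Let $P$ and $P^*$ now be stationary laws whose marginals of length $2k-1$ are those of $w$ and $w^*$. Suppose that $P$ is a function of a finite Markov chain satisfying Doeblin's condition. Let $N_x$ count a word $x$ of length $2k-1$ among the first $t$ symbols. Its Doob martingale has bounded increments, so

$$\ln E_P\,e^{\theta(N_x-E_PN_x)}\le Ct\theta^2\quad\text{for all real }\theta.$$

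By the variational inequality for the Kullback divergence, the divergence from $P^*$ to $P$ on $t$ symbols is at least $\theta(E_{P^*}N_x-E_PN_x)-Ct\theta^2$. Optimizing over $\theta$ and $x$ shows that the divergence rate is at least $c\Delta^2$, where $c$ depends only on $k$, $M$ and the Doeblin constants.

For the two HMMs, the rate is $\lim_jI_j$. By Eq. (26), the claim follows for all $j$ beyond a constant. For each of the finitely many remaining $j\ge2k-2$, use the stationary Markov chains of order $j$ whose marginals of length $j+1$ are those of $w$ and $w^*$. Their conditional probabilities of each symbol are at least $\eta$, and their divergence rate is $I_j$. This proves the claim.

Finally,

$$-E\ell_L=n\sum_{t=1}^{L_0}I_{\min(t,L)-1}\ge cn(L_0-2k+2)\Delta^2\ge\frac{cT}{2k-1}.$$

This includes the case $L=L_0$. With Eq. (25), it gives the upper bounds in Eq. (12). **(End of Proof)**

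## References

[1] P. J. Bickel and Y. Ritov. Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, 2(3):199–228, 1996.

[2] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2):1099–1135, 2018.

[3] J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics*, 14(4):795–810, 2005.

[4] E. Gassiat. Likelihood ratio inequalities with applications to various mixtures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38(6):897–906, 2002.

[5] E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, 20(4):2039–2075, 2014.

[6] G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52(12):5251–5266, 2006.

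[7] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, 79:109–326, 1964.

[8] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35(4):1419–1455, 1964.

[9] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, 31(3):807–832, 2003.

[10] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[11] D. B. Rubin. Using the SIR algorithm to simulate posterior distributions. In *Bayesian Statistics 3*, pages 395–402. Oxford University Press, 1988.

[12] T. Rydén. Consistent and asymptotically normal parameter estimates for hidden Markov models. *Annals of Statistics*, 22(4):1884–1895, 1994.

[13] S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13(4):899–933, 2001.

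[14] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[15] K. Yamazaki. Vicarious Bayes learning and its application to HMMs. *Technical Report on Information-Based Induction Sciences (IBIS2009)*, 2009.
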